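\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Ech}{\mathcal{E}_{\rm ch}}
\newcommand{\Eeq}{\mathcal{E}_{\rm eq}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\KL}{\mathrm{KL}}

\title{The Value of Update Aware Device Scheduling for Federated Learning over Fading Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider federated learning (FL) with $M$ devices that share a block fading uplink. We ask how much faster training becomes when the scheduler takes the state of the model updates into account as well as the channels, given that every scheduler is paired with its best quantizer and optimizer. For smooth, strongly convex losses with Lipschitz Hessians, any fading law, and any placement of $J$ data blocks on the devices, we determine the exact optimal exponent at which the expected loss converges. It is attained by scheduling one device per round, the one with the largest product of link capacity and undelivered update bits. We then find the factor by which this exponent exceeds that of the best policy based on the current channels alone. The factor is one when all devices hold the same data. For disjoint data and Rayleigh fading it is always larger than one, and its supremum over bandwidth and power is $\Theta(\log M)$. Its supremum over all fading laws and placements is $\Theta(\sqrt J)$. Finally, we show that four known channel and norm based policies, equipped with ideal quantizers, can all miss the optimal exponent by a factor polynomial in $M$.
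\end{abstract}

\section{Introduction}

In wireless \textit{federated learning} (FL), devices keep their data and describe their model updates to a parameter server (PS) over a common channel. The PS must decide in every round who may use that channel. A device with a strong link delivers many bits, but the bits that the PS needs most may be at a device with a weak link.

Amiri, G\"und\"uz, Kulkarni and Poor \cite{AGKP} proposed to balance the two through \textit{update aware} scheduling. They compared policies that rank devices by channel gain, by update norm, or by both. In their experiments the combined policies did best. A single scheduled device was best for homogeneous data, and several were best for heterogeneous data. Their convergence bound treats the scheduled set as uniformly random, so it does not distinguish the policies. Later analyses cover importance sampling \cite{Ren,Chen}, selection by loss \cite{Cho}, and selection by gradient norm \cite{Marnissi}. These are guarantees for particular algorithms. They leave open whether a better quantizer or optimizer could remove the advantage of one scheduler over another. We therefore ask: \textit{how much is update awareness itself worth?}

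An answer requires the best convergence speed that a given scheduler allows. For fixed links this is a question of communication complexity \cite{TL}. Alistarh and Korhonen \cite{AK} showed that, as $\epsilon\to0$, accuracy $\epsilon$ in dimension $d$ requires $\Omega(Md\log(1/\epsilon))$ bits, and that $O(Md\kappa\log\kappa\log(1/\epsilon))$ bits suffice at condition number $\kappa$. Quantized second-order methods reduce the dependence on $\kappa$ \cite{Alimisis,Islamov}. Lin, Kostina and Hassibi \cite{LKH} found the sharp contraction factor of quantized gradient methods for one device and a constant bit rate. For time-varying rates, the closest results are data rate theorems in control \cite{Minero} and large deviations analyses of wireless queues. The latter identify schedulers with optimal overflow exponents \cite{Stolyar,VL}, and compare queue aware with greedy scheduling on ON-OFF channels \cite{Ying,Shakkottai}. There, each user has its own exogenous traffic. In FL the traffic is part of the design, and devices that share data can substitute for one another.

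In this paper we first determine the exact convergence exponent for many heterogeneous devices, under every fading law, every data placement, and every per-round restriction of the scheduler (Theorem~\ref{ThmExp}). For constant rates, this gives the exact leading constant of the uplink bit complexity, which is free of $\kappa$. We then prove that update awareness improves the exponent by a factor of at most $O(\sqrt J)$ for $J$ data blocks, and that this order is attained (Theorem~\ref{ThmSqrt}). On the Rayleigh channel of \cite{AGKP} with disjoint data, the corresponding order is $\log M$ (Theorem~\ref{ThmRay}). Theorem~\ref{ThmFour} shows that the way in which channels and updates are combined also matters. We are not aware of an earlier form of these results.

Our construction uses several known ideas: modulo quantization for computing sums \cite{KM,Davies}, quantized Newton steps \cite{Alimisis,Islamov}, gradient coding for arbitrary placements \cite{YeAbbe,JM}, and max-weight scheduling with threshold admission \cite{TE,Neely}. The converse extends the volume argument of \cite{TL}. The square-root law rests on a sampling argument in the spirit of Maurey's empirical method.

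\textit{Notation}: We write $[i]=\{1,\dots,i\}$, and $\Delta_i$ for the probability simplex in $\mathbb R^i$. For $w\in\Delta_i$ and $\cA\subset[i]$, $w(\cA)=\sum_{j\in\cA}w_j$. The Euclidean norm and the operator norm are both written $\|\cdot\|$, and $\KL$ is relative entropy in nats.

\section{System Model}

\subsection{FL System}

The data consist of $J$ blocks with losses $f_1,\dots,f_J:\mathbb R^d\to\mathbb R$. The PS seeks the minimizer $\bt^*$ of
\begin{align}
F(\bt)=\frac1J\sum\nolimits_{j=1}^J f_j(\bt),
\end{align}
whose minimum is $F^*$. Device $m\in[M]$ knows $f_j$ for $j\in\cD_m\subset[J]$. Every block is held by at least one device, and the placement $(\cD_m)$ is known to all. We call the data \textit{shared} if $J=1$, which idealizes large, identically distributed datasets. We call the data \textit{disjoint} if $J=M$ and $\cD_m=\{m\}$, which is the usual model with arbitrary local losses.

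\begin{assumption}\label{Ass}
For known constants $0<\mu\le L$, $L_2\ge0$ and $G>0$, each $f_j$ satisfies $\mu I\preceq\nabla^2f_j\preceq LI$ and $\|\nabla f_j(\boldsymbol 0)\|\le G$, and $\nabla^2f_j$ is $L_2$-Lipschitz.
\end{assumption}

\subsection{Wireless Medium}

Let $R_m(t)$ be the number of bits that device $m$ could deliver in round $t$ if it had all $n$ time slots. The vectors $R(t)\in[0,\infty)^M$ are independent copies of a vector $R$ with an arbitrary law, and the PS observes $R(t)$ at the start of round $t$. The \textit{Rayleigh} model of \cite{AGKP} is
\begin{align}\label{EqRay}
R_m=n\log_2\left(1+P|h_m|^2/\sigma^2\right),\qquad h_m\sim\mathcal{CN}(0,1)\text{ independent},
\end{align}
with a fixed transmit power $P$. Time sharing offers the bit vectors
\[
\mathcal T(R)=\{(x_1R_1,\dots,x_MR_M):x\in\Delta_M\}.
\]
To describe restricted schedulers, we define a \textit{menu} to be a nonempty compact set $\cX(R)\subset\mathcal T(R)$ that depends measurably on $R$.

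In round $t$ the PS chooses $b(t)\in\cX(R(t))$, using everything it has seen. Fractions of a bit carry over: by the end of round $t$, device $m$ has sent $\lfloor B_m(t)\rfloor$ bits, where $B_m(t)=\sum_{i\le t}b_m(i)$. These bits may be any function of its losses and of the messages of the PS. The downlink is error-free and unlimited, computation is unrestricted, and randomization is allowed. After $T$ rounds the PS outputs $\bt(T)$. A complete set of such rules is a \textit{scheme}, and its \textit{gap} is the supremum of $\E[F(\bt(T))]-F^*$ over all losses satisfying Assumption~\ref{Ass}. With $e_T$ the infimum of the gap over all schemes, the \textit{convergence exponent} is
\begin{align}\label{EqDef}
\cE(\cX)=\limsup_{T\to\infty}-\frac1T\ln e_T.
\end{align}
We write $\cE^*=\cE(\mathcal T)$ for the unrestricted optimum. The exponent of a fixed scheduling policy is defined by \eqref{EqDef} with the infimum taken over the schemes that follow it.

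\section{Coded Refinement (CR) Quantization Scheme}\label{SecCR}

The scheme has a large integer parameter $k$. Fix a prime $p\in(2^{k-1},2^k)$, so that a symbol of $\mathbb F_p$ fits in $k$ bits, and set
\[
k'=k-1-\lceil\log_2J\rceil,\qquad \delta=2^{-k'k^3}.
\]
All uplink traffic goes through a procedure $\mathrm{SUM}(N)$, given in Section~\ref{SecBQC}. In it, the holders of block $j$ know a vector $z_j\in\mathbb F_p^N$, and the PS learns $\sum_jz_j$.

\textit{Averaging.} Suppose that the holders of block $j$ know $u_j\in\mathbb R^D$, and that everyone knows a bound $S$ on $\|\bar u\|_\infty$, where $\bar u=\frac1J\sum_ju_j$. The procedure $\mathrm{AVG}(D,S)$ rounds $u_j/(4JS\delta)$ to the nearest integer vector $\tilde u_j$. It reduces each entry modulo $1/\delta$, writes the result with $k^3$ digits in base $2^{k'}$, and applies $\mathrm{SUM}(Dk^3)$ to the digits. A sum of $J$ digits is below $p$, so the PS learns $\sum_j\tilde u_j$ modulo $1/\delta$. For large $k$ we have $\|\sum_j\tilde u_j\|_\infty\le\frac1{4\delta}+\frac J2<\frac1{2\delta}$, so it learns the sum itself. Its output $\hat u=4S\delta\sum_j\tilde u_j$ satisfies
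\begin{align}\label{EqAvg}
\|\hat u-\bar u\|_\infty\le2JS\delta.
\end{align}

\textit{Model updates.} The PS keeps a model $\bt$ and a radius $\rho$, initially $\boldsymbol 0$ and $G/\mu$. Before each step, it obtains $\hat g$ by applying $\mathrm{AVG}(d,L\rho)$ to the gradients $\nabla f_j(\bt)$. There are three phases.
\begin{enumerate}
\item While $\rho>\delta$, set $\bt\leftarrow\bt-\hat g/L$ and $\rho\leftarrow(1-\frac{\mu}{2L})\rho$.
\item At the resulting point $\bt_0$, obtain $\hat H$ by applying $\mathrm{AVG}(d^2,L)$ to the Hessians $\nabla^2f_j(\bt_0)$.
\item Repeatedly set $\bt\leftarrow\bt-\hat H^{-1}\hat g$ and $\rho\leftarrow C\delta\rho$, where $C=(8JLd+4L_2)/\mu$.
\end{enumerate}
The output $\bt(T)$ is the model held at the end of round $T$.

\textit{Coding across devices.} Let
\[
\mathcal P=\Big\{x\in[0,\infty)^M:\sum\nolimits_{m:\,j\in\cD_m}x_m\ge1\text{ for all }j\in[J]\Big\}.
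\]
We call the vertices of $\mathcal P$ \textit{plans}. They are nonzero and rational, and we let $\nu$ be a common denominator of their entries. They lie in $[0,1]^M$, because an entry above one can be perturbed in both directions. The next lemma is a gradient code in the sense of \cite{YeAbbe,JM}.

\begin{lemma}\label{LemCode}
Let $p\ge M\nu$, let $x$ be a plan, and let the holders of block $j$ know $u_j\in\mathbb F_p^\nu$. Then the PS can compute $\sum_ju_j$ from $\nu x_m$ symbols sent by each device $m$.
\end{lemma}
\begin{proof}
Give device $m$ its own $\nu x_m$ columns $v_i$ of a Vandermonde matrix with $\nu$ rows and distinct nodes. The holders of block $j$ own at least $\nu$ columns. Fix $\nu$ of them and expand $u_j=\sum_ic_{j,i}v_i$ in this basis, with $c_{j,i}=0$ for all other columns. The owner of column $i$ can compute $\sum_jc_{j,i}$, and sends it. The PS forms $\sum_iv_i\sum_jc_{j,i}=\sum_ju_j$.
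\end{proof}

\section{Device Scheduling Policies}

Throughout, we put $\gamma=(2\ln2)/d$.

\subsection{Channel-Only Scheduling Policies}

A \textit{channel-only} policy is a measurable map $R\mapsto x(R)\in\Delta_M$, that is, a menu with one element. It may schedule any number of devices, and it may be tuned to the fading law and the placement. An example is the best channel (BC) policy of \cite{AGKP}, which divides the slots among the $K$ strongest links. We write $\Ech$ for the supremum of the exponents of channel-only policies. The ratio $\cE^*/\Ech$ is the \textit{value of update awareness}.

\subsection{Norm Based Scheduling Policies}\label{SecNorm}

The other three policies of \cite{AGKP} rank devices by norms, which depend on the quantizer. We study them for disjoint data and $K=1$, with the norms given by ideal successive refinement of Gaussian vectors \cite{EC}. After $B_m$ bits, the undelivered update of device $m$ then has squared norm $e^{-\gamma B_m}$. Its quantized version at $R_m$ further bits has squared norm $e^{-\gamma B_m}(1-e^{-\gamma R_m})$. With ties broken by index, we define the policies as follows.
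\begin{itemize}
\item BN2 schedules the device with the smallest $B_m$.
\item BC-BN2 schedules the device with the smallest $B_m$ among the $K_c$ strongest links.
\item BN2-C schedules the device with the largest $e^{-\gamma B_m}(1-e^{-\gamma R_m})$.
\end{itemize}
Our statements about these three policies by name refer to these idealized forms.

\subsection{Best Queue-Channel (BQC) Scheduling Policy}\label{SecBQC}

The BQC policy implements $\mathrm{SUM}(N)$. Regard $z_j$ as the coefficient vector of a polynomial of degree below $N$. A \textit{packet} is a request for the sum of the $J$ polynomials at $\nu$ points of $\mathbb F_p$ not yet used in this call. To \textit{release} a packet with plan $x$, each device with $x_m>0$ appends its $k\nu x_m$ bits from Lemma~\ref{LemCode}, as one job, to a first-in first-out queue. It also adds $k\nu x_m$ to a counter $Q_m$. A packet is complete when all its jobs have been delivered.

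Let $V=k^3$. A call starts with empty queues and $Q=0$, and each of its rounds has three steps.
\begin{enumerate}
\item While some plan has $\langle Q,x\rangle<V$, release a packet with the first such plan in a fixed order.
\item Choose $b\in\cX(R(t))$ maximizing $\langle Q,b\rangle$ by a fixed rule, serve the queues, and set $Q_m\leftarrow\max\{Q_m-b_m,0\}$. Empty queues send dummy bits.
\item If at least $N/\nu$ packets are complete, interpolate $\sum_jz_j$, discard the remaining jobs, and stop.
\end{enumerate}
Any $\lceil N/\nu\rceil$ packets suffice, so the PS never has to wait for a particular job at a device in a deep fade. For the full menu $\mathcal T$, step 2 gives all the slots to one device,
\begin{align}\label{EqBQC}
m(t)\in\arg\max\nolimits_m\;Q_m(t)R_m(t).
\end{align}

\section{Convergence Analysis}

\subsection{Preliminaries}

For a menu $\cX$ and block weights $w\in\Delta_J$, define
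\begin{align}
\psi(w,R)=\gamma\max_{b\in\cX(R)}\sum\nolimits_{m=1}^Mw(\cD_m)\,b_m,\qquad \Lambda(w)=-\ln\E\big[e^{-\psi(w,R)}\big].
\end{align}
The function $\Lambda$ is finite, and it is continuous by dominated convergence. Let $N_j$ be the total number of bits sent by the holders of block $j$, and let $c=\frac{G^2}{4\mu J^2}(4J)^{-2/d}$.

\begin{lemma}\label{LemVol}
Let $f_j(\bt)=\frac\mu2\|\bt-a_j\|^2$, with the $a_j$ independent and uniform on the ball of radius $G/\mu$ about the origin. Fix a scheme, its random choices, and the channel sequence. If $\min_jN_j\le S$ for all $(a_j)$, then the mean of $F(\bt(T))-F^*$ over $(a_j)$ is at least $ce^{-\gamma S}$.
\end{lemma}
\begin{proof}
These losses satisfy Assumption~\ref{Ass}, with $\bt^*=\frac1J\sum_ja_j$ and $F(\bt)-F^*=\frac\mu2\|\bt-\bt^*\|^2$. Fix $j$ and all $a_i$ with $i\ne j$. The PS and the devices without block $j$ can then be simulated from the string of bits sent by the holders of block $j$. Hence $\bt(T)$ takes fewer than $2^{S+1}$ values on the event $N_j\le S$. For each value, the inequality $\|\bt(T)-\bt^*\|\le\epsilon$ confines $a_j$ to a ball of radius $J\epsilon$. Summing over $j$ gives
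\[
\Pr\{\|\bt(T)-\bt^*\|\le\epsilon\}\le J\,2^{S+1}(J\epsilon\mu/G)^d .
\]
The right side is $1/2$ for $\epsilon=\frac{G}{\mu J}(4J)^{-1/d}2^{-S/d}$. The mean is therefore at least $\mu\epsilon^2/4=ce^{-\gamma S}$.
\end{proof}

\subsection{Convergence Results}

\begin{theorem}\label{ThmExp}
For every placement, fading law and menu,
\begin{align}
\cE(\cX)=\min_{w\in\Delta_J}\Lambda(w).
\end{align}
More precisely:
\begin{enumerate}
\item[(a)] Every scheme has gap at least $c\exp(-T\min_w\Lambda(w)-\gamma sT)$, even if it knows all channels in advance and the devices may send a total of $s\ge0$ additional bits per round.
\item[(b)] The CR scheme with the BQC policy and $k=\lceil T^{1/9}\rceil$ has gap at most $\exp(-T\min_w\Lambda(w)+o(T))$. It does not use the fading law.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{AppExp}.
\end{proof}

\begin{corollary}\label{Cor}
We have
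\begin{align}
\cE^*&=\min_{w\in\Delta_J}-\ln\E\exp\Big(-\gamma\max_mw(\cD_m)R_m\Big),\label{EqStar}\\
\Ech&=\sup_{x(\cdot)}\;\min_{j\in[J]}-\ln\E\exp\Big(-\gamma\sum\nolimits_{m:\,j\in\cD_m}x_m(R)R_m\Big),\label{EqCh}
\end{align}
where the minimum in \eqref{EqCh} is the exponent of the policy $x(\cdot)$. The exponent $\cE^*$ is attained with one scheduled device per round. For shared data, BC with $K=1$ attains it.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{ThmExp} and \eqref{EqBQC}. For a menu with one element, $\E[e^{-\psi(w,R)}]$ is convex in $w$, so its maximum is at a vertex. For $J=1$, the exponent of BC with $K=1$ equals \eqref{EqStar}.
\end{proof}

\begin{theorem}\label{ThmSqrt}
For every number of devices, placement and fading law,
\begin{align}
\Ech\le\cE^*\le56\,\lceil\sqrt J\,\rceil\;\Ech .
\end{align}
For every $J\ge6$, there is a fading law, independent and identically distributed (i.i.d.) across devices, for which disjoint data give $\cE^*\ge\frac{\sqrt J}{36}\,\Ech>0$.
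\end{theorem}
\begin{proof}
See Appendix~\ref{AppSqrt}.
\end{proof}

\begin{remark}
BQC needs no norm reports. The only feature of an update that it uses is the number of its bits still undelivered, which the PS can track by itself. By Theorem~\ref{ThmExp}(a), reports of $s$ bits per round, whatever they contain, raise the exponent by at most $\gamma s$. This bound also covers the original policies of \cite{AGKP} with finite-precision reports, once $P$ is set to the largest transmit power that they use.
\end{remark}

\begin{remark}
Let all rates equal one positive constant $R_0$. Linear programming duality turns \eqref{EqStar} into $\cE^*=\gamma R_0/\tau^*$, where $\tau^*=\min_{x\in\mathcal P}\sum_mx_m$ is the fractional covering number of the placement. Accuracy $\epsilon$ therefore costs $(1+o(1))\frac{\tau^*d}{2}\log_2\frac1\epsilon$ uplink bits, for every condition number. For disjoint data, $\tau^*=M$.
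\end{remark}

\begin{remark}
Theorem~\ref{ThmExp}(b) is asymptotic in $T$ with all other parameters fixed, and we have not optimized its lower-order term. The CR scheme uses exact gradients and one Hessian. It thus establishes a limit of the uplink, and does not settle the multi-device question of \cite{LKH} for first-order methods.
\end{remark}

\section{Comparison of the Scheduling Policies}

In this section the data are disjoint. We begin with the channel of \cite{AGKP}.

\begin{theorem}\label{ThmRay}
Under the Rayleigh model \eqref{EqRay} with $M\ge2$, the exponent of BN2 is at most $\Ech$, and $\Ech<\cE^*$ for all $n\ge1$ and $P>0$. Moreover, with absolute implied constants,
\begin{align}
\sup_{n,P}\;\cE^*/\Ech=\Theta(\log M).
\end{align}
\end{theorem}
\begin{proof}
See Appendix~\ref{AppRay}.
\end{proof}

\begin{remark}
Under BC with $K<M$, a device is silent with probability $1-K/M$. By Corollary~\ref{Cor}, the exponent of BC is then at most $-\ln(1-K/M)$, whereas equal time sharing shows that $\cE^*\to\infty$ as $n$ or $P$ grows. So BC is optimal with one device for shared data, and needs many devices for disjoint data when resources are plentiful. This agrees with the trend observed in \cite{AGKP}. Heterogeneity by itself, however, never forces $K>1$, since \eqref{EqBQC} is optimal for every placement.
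\end{remark}

Next we consider links that are occasionally very strong. For $A\ge1$, let
\begin{align}\label{EqBurst}
\gamma R_m=A+U_m+\sqrt M\,\xi_m,
\end{align}
where $U_m$ is uniform on $[0,1]$, $\xi_m$ is Bernoulli with mean $1/M$, and all these variables are independent.

\begin{theorem}\label{ThmFour}
Under \eqref{EqBurst} with $A=3\ln M$, the exponents satisfy the following bounds as $M\to\infty$.
\begin{center}
\upshape
\begin{tabular}{lc}
\hline
Policy & Exponent\\
\hline
BC with any $K$, BN2, and BN2-C & $O(M^{-1}\log M)$\\
BC-BN2 with any $K_c$ & $O(M^{-3/4})$\\
BQC & at least $\frac16M^{-1/2}$\\
\hline
\end{tabular}
\end{center}
\end{theorem}
\begin{proof}
See Appendix~\ref{AppFour}.
\end{proof}

The loss of BN2-C has a simple cause. The norm of a quantized update saturates as the link improves, so this policy hardly distinguishes a good link from an excellent one. The score \eqref{EqBQC} remains linear in the capacity.

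\section{Conclusions}

We have found the optimal convergence exponent of strongly convex FL over a time-shared fading uplink, and a single-device scheduling rule that attains it. This makes the value of update awareness a well-defined number. It equals one for shared data, reaches order $\log M$ under Rayleigh fading with disjoint data, and reaches order $\sqrt J$ in general, and neither order can be exceeded. The best constants in these two laws, and their counterparts under stochastic gradient noise, remain open.

\appendices

\section{Proof of Theorem \ref{ThmExp}}\label{AppExp}

\textit{Part (a).} Fix $w\in\Delta_J$. Since $w(\cD_m)\le1$, every run of a scheme satisfies
\[
\min_jN_j\le\sum\nolimits_jw_jN_j\le S\triangleq sT+\frac1\gamma\sum\nolimits_{t=1}^T\psi(w,R(t)).
\]
The quantity $S$ depends only on the channels. By Lemma~\ref{LemVol}, the gap is at least $c\,\E[e^{-\gamma S}]=c\,e^{-T\Lambda(w)-\gamma sT}$.

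\textit{Part (b).} We take $k$ large. Constants in $O(\cdot)$ depend only on $d$, the placement, and the constants of Assumption~\ref{Ass}. Put $\psi_k(w,R)=\psi(w,R)$ if $\|R\|_\infty\le k$, and $\psi_k(w,R)=0$ otherwise.

\begin{lemma}\label{LemSum}
There are weights $w(t)\in\Delta_J$, determined by $R(1),\dots,R(t-1)$, with the following property. For each call $\mathrm{SUM}(N)$ made by the CR scheme, and each initial segment $\mathcal I$ of the rounds of that call,
\begin{align}\label{EqSum}
\sum\nolimits_{t\in\mathcal I}\Big(\frac{\psi_k(w(t),R(t))}{\gamma}-\frac1{2k}\Big)\le kN+O(k^3).
\end{align}
\end{lemma}
\begin{proof}
Note that $N\le d^2k^3$. We first count the packets. A release raises $Q_m$ only if $x_m\ge1/\nu$ and $\langle Q,x\rangle<V$, hence only if $Q_m<\nu V$. So $Q_m\le\nu(V+k)$ at all times, and step 1 terminates.

Over any interval of rounds, a device can send at least the integer part of its total allocation, and jobs have integer lengths. Applying this to the interval since its queue was last empty shows that the queue holds at most $\lceil Q_m\rceil$ bits. Each job has at least $k$ bits, so $O(k^2)$ packets are incomplete at any time. Releases occur only while fewer than $N/\nu$ packets are complete. Thus at most $N/\nu+O(k^2)$ packets are released in the call. In particular, $\mathbb F_p$ has enough evaluation points.

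After step 1, $\langle Q,x\rangle\ge V$ at every vertex of $\mathcal P$, and hence on all of $\mathcal P$ because $Q\ge0$. By linear programming duality, there is $y\in[0,\infty)^J$ with $\sum_jy_j\ge V$ and $\sum_{j\in\cD_m}y_j\le Q_m$ for all $m$. Choose it by a fixed rule and let $w(t)=y/\sum_jy_j$. Then
\begin{align}\label{EqDual}
w(t)(\cD_m)\le Q_m/V,\qquad m\in[M].
\end{align}
The sizes of the successive calls do not depend on the losses. Therefore $Q$ after step 1, and with it $w(t)$, depends only on the earlier channels.

Now consider $\Phi=\|Q\|^2/(2V)$, which starts at zero. A release raises it by
\[
\frac{k\nu\langle Q,x\rangle}{V}+\frac{k^2\nu^2\|x\|^2}{2V}\le k\nu+\frac{M\nu^2}{2k},
\]
so all releases together raise it by at most $kN+O(k^3)$. Step 2 never raises $\Phi$, and lowers it by at least $\langle Q,b\rangle/V-\|b\|^2/(2V)$. By \eqref{EqDual} and the choice of $b$, the first term is at least $\psi(w(t),R(t))/\gamma$. If $\|R(t)\|_\infty\le k$, then $\|b\|\le k$ and the second term is at most $1/(2k)$. As $\Phi\ge0$, the total decrease is at most the total increase, which is \eqref{EqSum}.
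\end{proof}

We next verify by induction that $\|\bt-\bt^*\|\le\rho$ throughout the CR scheme. Write $\nabla F(\bt)=\bar H(\bt-\bt^*)$, where $\bar H$ is the average of $\nabla^2F$ on the segment from $\bt^*$ to $\bt$. The bound $L\rho$ passed to AVG is then valid, and \eqref{EqAvg} gives $\|\hat g-\nabla F(\bt)\|\le2J\sqrt d\,L\rho\delta$. A step of phase 1 leaves a distance of at most
\[
(1-\mu/L+2J\sqrt d\,\delta)\rho\le(1-\mu/(2L))\rho .
\]
In phase 2, $\|\hat H-\nabla^2F(\bt_0)\|\le2JLd\delta\le\mu/2$, so $\|\hat H^{-1}\|\le2/\mu$. In phase 3 we have $C\delta\le1$, so $\rho\le\delta$, and the segment stays within $2\delta$ of $\bt_0$. Hence $\|\hat H-\bar H\|\le(2JLd+2L_2)\delta$. The new error is
\[
\hat H^{-1}\big[(\hat H-\bar H)(\bt-\bt^*)+\nabla F(\bt)-\hat g\big],
\]
and its norm is at most $C\delta\rho$, as required.

Let $I$ be the number of steps of phase 3 completed by round $T$. Then $\|\bt(T)-\bt^*\|\le(G/\mu)(C\delta)^I$. Phases 1 and 2 make $O(k^4)$ calls, and at most one call is unfinished. Adding \eqref{EqSum} over all calls gives
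\[
\Psi\triangleq\sum\nolimits_{t=1}^T\psi_k(w(t),R(t))\le\gamma I\,(dk^4+O(k^3))+O(T/k+k^8).
\]
On the other hand, $-2\ln(C\delta)=\gamma(dk^4-O(k^3))$. So there is a deterministic $\epsilon=O(1/k)$ in $(0,1)$ such that, for all losses and all channel sequences,
\begin{align}\label{EqPath}
F(\bt(T))-F^*\le\frac L2\|\bt(T)-\bt^*\|^2\le\exp\big(-(1-\epsilon)\Psi+O(T/k+k^8)\big).
\end{align}
Since $R(t)$ is independent of the earlier channels, conditioning one round at a time yields
\[
\E[e^{-\Psi}]\le\big(e^{-\min_w\Lambda(w)}+\Pr\{\|R\|_\infty>k\}\big)^T .
\]
By Jensen's inequality, $\E[e^{-(1-\epsilon)\Psi}]\le(\E[e^{-\Psi}])^{1-\epsilon}$. For $k=\lceil T^{1/9}\rceil$, both $\epsilon$ and $\Pr\{\|R\|_\infty>k\}$ tend to zero, and $T/k+k^8=o(T)$. Taking expectations in \eqref{EqPath} proves (b).

\section{Proof of Theorem \ref{ThmSqrt}}\label{AppSqrt}

From here on, $\psi$ and $\Lambda$ refer to the full menu. The inequality $\Ech\le\cE^*$ holds by definition. Let $\mathcal Y(R)\subset[0,\infty)^J$ be the compact convex set of vectors with entries $y_j=\gamma\sum_{m:\,j\in\cD_m}x_mR_m$, for $x\in\Delta_M$. Then $\psi(w,R)=\max_{y\in\mathcal Y(R)}\langle w,y\rangle$. This formula extends $\psi$ to a nondecreasing, positively homogeneous function of $w\ge0$. For $u\in\Delta_J$, define
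\[
\phi_u(R)=\min_{y\in\mathcal Y(R)}\sum\nolimits_ju_je^{-y_j}.
\]
By \eqref{EqCh}, $e^{-\Ech}=\inf_{x(\cdot)}\max_u\E[\sum_ju_je^{-y_j}]$. The objective is convex in $x(\cdot)$, and it is affine and continuous in $u$ on a compact convex set. Under these conditions the minimax theorem \cite{Fan} allows the two operations to be exchanged. Minimizing separately for each $R$ then gives
\begin{align}\label{EqMinimax}
e^{-\Ech}=\max_{u\in\Delta_J}\E[\phi_u(R)].
\end{align}

We must turn a maximizer $u$ into weights $w$ with small $\Lambda(w)$. The next lemma does so with a random choice whose law does not depend on $R$.

\begin{lemma}\label{LemSample}
Let every nonzero entry of $u\in\Delta_J$ be at least $1/(2J)$. Let $W$ be the empirical distribution of $q=\lceil\sqrt J\rceil$ independent draws from $u$. Then, for every fixed $R$,
\[
\E_W\big[e^{-\psi(W,R)}\big]\ge\phi_u(R)^{14q}.
\]
\end{lemma}
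\begin{proof}
We suppress $R$, and let indices range over the support of $u$. Let $y$ attain $\phi_u$, and define the probability vector $v_j=u_je^{-y_j}/\phi_u$. First-order optimality says that $y$ maximizes $\langle v,\cdot\rangle$ on $\mathcal Y$. Since $\KL(v\|u)=-\langle v,y\rangle-\ln\phi_u$, we obtain
\begin{align}\label{EqVar}
-\ln\phi_u=\psi(v)+\KL(v\|u).
\end{align}

We first remove the small entries of $v$. Let $\cA=\{j:v_j\ge u_j/2\}$ and $\alpha=v(\cA)$, so that $\alpha\ge1/2$. Let $v'$ be $v$ conditioned on $\cA$. Then $v'\le2v$, and $v'_j\ge1/(4J)$ on $\cA$. The function $\chi(z)=z\ln z-z+1$ is nonnegative, exceeds $1/7$ for $z\le1/2$, and satisfies $\KL(v\|u)=\sum_ju_j\chi(v_j/u_j)$. Using $\ln(1/\alpha)\le(1-\alpha)/\alpha$, we get
\begin{align}
\KL(v'\|u)&=\frac1\alpha\Big(\sum_{j\in\cA}u_j\chi(v_j/u_j)+\alpha-u(\cA)\Big)+\ln\frac1\alpha\nonumber\\
&\le\frac1\alpha\Big(\sum_{j\in\cA}u_j\chi(v_j/u_j)+u(\cA^c)\Big)\le14\,\KL(v\|u).\label{EqKL}
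\end{align}

Let $\E'$ denote expectation when the $q$ draws come from $v'$, and let $n_j=qW_j$ be their counts. Every integer $i\ge0$ satisfies $i\le1+\binom i2$. Hence
\[
\E'\Big[\max_{j\in\cA}\frac{W_j}{v'_j}\Big]\le\frac{4J}q+\sum_{j\in\cA}\frac{\E'\binom{n_j}2}{qv'_j}=\frac{4J}q+\frac{q-1}2\le\frac{9q}2 .
\]
By monotonicity and homogeneity, $\E'[\psi(W)]\le\frac{9q}2\psi(v')\le9q\,\psi(v)$. A change of measure and Jensen's inequality now give
\[
-\ln\E_W\big[e^{-\psi(W)}\big]\le\E'[\psi(W)]+q\,\KL(v'\|u)\le14q\big(\psi(v)+\KL(v\|u)\big),
\]
where we used \eqref{EqKL}. The claim follows from \eqref{EqVar}.
\end{proof}

Let $u$ attain \eqref{EqMinimax}. We construct $u'$ that satisfies the hypothesis of Lemma~\ref{LemSample} and has $\E[\phi_{u'}]\ge e^{-4\Ech}$.

If $\Ech\ge1/4$, take $u'_j=\frac12u_j+\frac1{2J}$. Then $\E[\phi_{u'}]\ge\frac12e^{-\Ech}\ge e^{-4\Ech}$.

If $\Ech<1/4$, let $u'$ be $u$ conditioned on $\{j:u_j\ge1/(2J)\}$, so that $u'\le2u$. Since $1-\phi_u=\max_y\sum_ju_j(1-e^{-y_j})$, we have $1-\phi_{u'}\le2(1-\phi_u)$. Hence $\E[\phi_{u'}]\ge1-2\Ech\ge e^{-4\Ech}$.

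Draw $W$ from $u'$, independently of $R$. By \eqref{EqStar}, Lemma~\ref{LemSample} and Jensen's inequality,
\[
e^{-\cE^*}\ge\E\big[e^{-\psi(W,R)}\big]\ge\E\big[\phi_{u'}^{14q}\big]\ge\big(\E[\phi_{u'}]\big)^{14q}\ge e^{-56q\Ech}.
\]
This is the upper bound.

For tightness, take disjoint data and the law \eqref{EqBurst}, with $M>A+2$. Fix $w\in\Delta_M$. If some $w_m\ge M^{-1/2}$, then $\Lambda(w)\ge M^{-1/2}$. Otherwise $\sqrt Mw_m\le1$ for all $m$. The events that $m$ is the only device with $\xi_m=1$ are disjoint, and each has probability at least $1/(eM)$. Since $1-e^{-z}\ge z/2$ on $[0,1]$,
\[
\Lambda(w)\ge\E\big[1-e^{-\psi(w,R)}\big]\ge\sum_m\frac1{eM}\cdot\frac{\sqrt Mw_m}2\ge\frac1{6\sqrt M}.
\]
In the other direction, every $x\in\Delta_M$ satisfies $\sum_m(1-e^{-\gamma x_mR_m})\le A+1+\sum_m\xi_m$. For uniform $u$ this gives $\E[\phi_u]\ge1-(A+2)/M$. By \eqref{EqMinimax}, we conclude that
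\begin{align}\label{EqBurstBounds}
\cE^*\ge\frac1{6\sqrt M},\qquad\Ech\le\frac{A+2}{M-A-2}.
\end{align}
Equal time sharing shows that $\Ech>0$. For $A=1$ and $M=J\ge6$, the ratio is at least $(J-3)/(18\sqrt J)\ge\sqrt J/36$.

\section{Proof of Theorem \ref{ThmRay}}\label{AppRay}

Let $X_m=|h_m|^2$, which is exponential with mean one. Put $\beta=2n/(dM)$, $\lambda=P/\sigma^2$ and $\omega(z)=\beta\ln(1+\lambda z)$, so that $\gamma R_m=M\omega(X_m)$. Equal time sharing has exponent
\[
\Eeq=-\ln\E\big[e^{-\omega(X_1)}\big]\le\Ech .
\]

\textit{BN2.} This policy selects a device using past channels only, so the rates of the scheduled devices are i.i.d. copies of $R_1$. Lemma~\ref{LemVol} with $S=\frac1M\sum_mB_m(T)$ shows that its gap is at least $ce^{-T\Eeq}$.

\textit{Strict inequality.} Let $w$ minimize $\Lambda$. By \eqref{EqMinimax}, it suffices to find $u$ with $\E[\phi_u]>e^{-\Lambda(w)}$.

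If $w$ is a vertex, take $u$ uniform. The devices cannot all receive all the slots, so $\phi_u>\frac1M\sum_me^{-\gamma R_m}$ almost surely. The right side has mean $e^{-\Lambda(w)}$.

Otherwise take $u=w$. For $y$ attaining $\phi_w$, we have $\phi_w\ge e^{-\langle w,y\rangle}\ge e^{-\psi(w,R)}$. Equality throughout would force $y_m=\psi(w,R)>0$ on the support of $w$, so that each of these devices receives slots. Since $y$ would maximize $\langle w,\cdot\rangle$, each of them would attain $\max_mw_mR_m$. Such a tie has probability zero.

\textit{Upper bound on the ratio.} Considering the event $X_1\ge1$ gives
\begin{align}\label{EqLow}
\Eeq\ge\E\big[1-e^{-\omega(X_1)}\big]\ge\frac{\min\{\omega(1),1\}}{2e}.
\end{align}
The function $\omega$ is concave and increasing with $\omega(0)=0$, and $\E[\max_mX_m]\le1+\ln M$. Uniform weights therefore give
\begin{align}\label{EqUp}
\cE^*\le\E\big[\omega(\max\nolimits_mX_m)\big]\le(1+\ln M)\,\omega(1).
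\end{align}
This settles the case $\omega(1)\le1$. Suppose now that $\omega(1)>1$, so that $\Eeq\ge1/(2e)$ by \eqref{EqLow}.

If $\beta<2$, then $\omega(z)\ge\omega(1)+2\ln\min\{z,1\}$, and
\[
e^{-\Eeq}\le\E\big[e^{-\omega(X_1)/4}\big]\le e^{-\omega(1)/4}\,\E\big[\min\{X_1,1\}^{-1/2}\big]\le3e^{-\omega(1)/4}.
\]
Thus $\omega(1)\le4\Eeq+4\ln3=O(\Eeq)$, and \eqref{EqUp} applies again.

If $\beta\ge2$, then $e^{-\Eeq}\le\int_0^\infty(1+\lambda z)^{-\beta}dz\le2/(\beta\lambda)$. Taking $w$ to be a vertex and using $\omega(z)\le\beta\lambda z$, we find
\[
\cE^*\le\ln(1+M\beta\lambda)\le\ln(3M)+\Eeq=O(\log M)\,\Eeq .
\]

\textit{Lower bound on the ratio.} The ratio is at least one, so we may assume that $M$ is large. Choose $n$ so that $\beta\ge\ln M$, and $P$ so that $\lambda=1/\beta$. Then
\[
\tfrac12\min\{z,\ln M\}\le\omega(z)\le z .
\]
In any allocation, at least $M/2$ devices have $x_m\le2/M$. Those among them with $X_m\le2$ have $y_m\le4$. For uniform $u$, it follows that $\E[\phi_u]\ge e^{-4}(\frac12-e^{-2})>e^{-6}$. Hence $\Ech\le6$.

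Fix $w$ and let $\cA=\{m:w_m\ge1/(2M)\}$, so that $w(\cA)\ge1/2$. We claim that $\psi(w,R)\ge\frac1{16}\ln M$ except with probability at most $M^{-1/4}$.

If $|\cA|\ge\sqrt M$, some $m\in\cA$ has $X_m\ge\frac14\ln M$, except with probability at most $\exp(-M^{1/4})\le M^{-1/4}$. That device has $Mw_m\omega(X_m)\ge\frac1{16}\ln M$.

If $|\cA|<\sqrt M$, some device has $w_m\ge1/(2\sqrt M)$. Except with probability at most $M^{-1/4}$, it has $X_m\ge M^{-1/4}$, and then $Mw_m\omega(X_m)\ge\frac14M^{1/4}\ge\frac1{16}\ln M$.

The claim gives $\E[e^{-\psi(w,R)}]\le2M^{-1/16}$ for all $w$, so $\cE^*\ge\frac1{16}\ln M-\ln2$.

\section{Proof of Theorem \ref{ThmFour}}\label{AppFour}

The bounds for BQC and BC follow from \eqref{EqBurstBounds}. The other three schedules depend only on the channel sequence, so Lemma~\ref{LemVol} bounds their gaps from below by
\begin{align}\label{EqMinB}
c\,\E\big[e^{-\gamma\min_mB_m(T)}\big]\ge c\exp\Big(-\frac\gamma M\sum\nolimits_m\E[B_m(T)]\Big).
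\end{align}
Write $r_m=\gamma R_m$, and let $\bar r=\limsup_T\frac1T\sum_{t\le T}\E[r_{m(t)}(t)]$, where $m(t)$ is the scheduled device. By \eqref{EqMinB}, the exponent is at most $\bar r/M$.

\textit{BN2.} Here $\bar r=\E[r_1]\le A+2$.

\textit{BC-BN2.} Condition on the past and on the set of the $K_c$ strongest links. The scheduled device is then fixed, and the rates within the set are exchangeable. Their average is at most $A+1+\sqrt M\sum_m\xi_m/K_c$. Hence $\bar r\le A+1+\sqrt M/K_c$, which proves the bound for $K_c\ge M^{1/4}$.

For $K_c<M^{1/4}$, device 1 stays outside the set in all rounds with probability $(1-K_c/M)^T$. The left side of \eqref{EqMinB} then bounds the exponent by $-\ln(1-K_c/M)=O(M^{-3/4})$.

\textit{BN2-C.} Let $\ell_m=\gamma B_m$ and $\zeta=-\ln(1-e^{-A})\le2/M^3$. The score of device $m$ lies in $[e^{-\ell_m-\zeta},e^{-\ell_m}]$, so the scheduled device has $\ell_m\le\min_i\ell_i+\zeta$. Call a round \textit{contested} if at least two devices satisfy this inequality at its start. In any other round the choice is determined by the past, and the scheduled $r_m$ has conditional mean at most $A+2$.

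Call two devices \textit{close} if $|\ell_m-\ell_i|\le\zeta$. In a contested round, the scheduled device belongs to a close pair. Its level rises by at least $A>2\zeta$, so that pair ceases to be close. A new close pair can arise only if $|\ell_m+r_m-\ell_i|\le\zeta$ for one of its two orderings $(m,i)$. The density of $r_m$ is at most one, so the expected number of new close pairs is at most $2\zeta M^2\le4/M$ per round. Initially there are fewer than $M^2$ close pairs. The expected number of contested rounds is therefore at most $M^2+4T/M$. Since $r_m\le A+1+\sqrt M$, we obtain
\[
\bar r\le A+2+\frac4M\big(A+1+\sqrt M\big)=O(\log M),
\]
which completes the proof.

\end{document}
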